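# NORMAL FRITZ JOHN MULTIPLIERS AT ALMOST EVERY CONSTRAINT LEVEL FOR VECTOR OPTIMIZATION OVER CONES INVOLVING SUPPORT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fritz John conditions of Suneja and Louhan allow the multiplier of the objective to vanish. Without convexity or a constraint qualification, we strengthen them for almost every shift of the constraint along an interior vector of its cone. The exponents obtained depend on the number $m$ of objectives and not on the number of variables. For $C^1$ data, every weak minimum satisfies the Kuhn–Tucker conditions to any fixed tolerance, within distance $r$, with multipliers of size $O(r^{1-m})$. For $C^{1,\alpha}$ constraints whose cone and support function are polyhedral, the exact conditions hold outside a set of objective values of zero $(m-1-\alpha)$-dimensional measure. For $m=2$ and $\alpha=1$ they therefore hold at every weak minimum. For general cones and support functions the same is true in a limiting form. These exponents are sharp. If the constraints are polyhedral in the above sense and of class $C^{2m}$, and the objective also receives a generic linear perturbation, the exact conditions hold at every weak minimum for every $m$.

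## 1. Introduction

A vector optimization problem over cones usually has a continuum of solutions, and multiplier rules are the main tool for describing them. A rule of Fritz John type needs no hypothesis on the constraints, but it says nothing about the objective when the multiplier $\lambda$ of the objective is zero. A solution admitting multipliers with $\lambda\neq0$ is called normal. Normality is also what Wolfe and Mond–Weir strong duality require.

Craven [11] gave Fritz John conditions for Lipschitz problems over cones. Suneja and Louhan [25, Theorem 3.4] derived from them a rule for problems with support functions in the objective and the constraints. They obtained $\lambda\ne0$ under cone-convexity and a Slater type condition. Ioffe [14], Ye [27] and Blot [6] weakened the smoothness assumptions in such rules, and Arutyunov [2] added second-order information. Without a qualification, all these rules allow $\lambda=0$. Andreani *et al.* [1] and Giorgi *et al.* [13] obtained approximate conditions with $\lambda\neq0$ at nearby points, with no bound on the other multipliers.

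Clarke [9] proved that a scalar Lipschitz problem with inequality constraints is normal for almost every right-hand side. This does not cover all solutions of a vector problem, since each of its uncountably many scalarizations has its own exceptional set. Results that cover all solutions rest on theorems of Sard type. Spingarn and Rockafellar [23] assumed constraints of class $C^n$ in $n$ variables. Barbet *et al.* [4] treated Lipschitz selections, again under smoothness growing with $n$. Drusvyatskiy *et al.* [12] and Bolte *et al.* [8] assumed semialgebraic data. Whitney [26] showed that Sard's theorem fails without enough smoothness.

In this paper we compare solutions belonging to different constraint levels. This lets the number of objectives take the place of the number of variables. For almost every level we prove the following.

1. Under the hypotheses of [25], every weak minimum satisfies approximate conditions with $\lambda\ne0$ and an explicit multiplier bound (Theorem 3.4). Without the bound the theorem holds at every level and implies the rule of [25].
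2. For $C^{1,\alpha}$ constraints, normality fails only on a set of objective values of zero $(m-1-\alpha)$-dimensional measure (Theorem 3.8). For two objectives and $C^{1,1}$ constraints it never fails. Normality is exact when the cone and the support function of the constraint are polyhedral, and holds in a limiting sense otherwise.
3. In the polyhedral case with $C^{2m}$ constraints, every weak minimum is normal after almost any translation of the set defining the support function in the objective (Theorem 3.11).

To our knowledge these results are new. Examples 3.13 and 3.14 show that the exponents in the first two are sharp. They also show that for $m\geq3$ no finite order of smoothness, fixed independently of $n$, can replace the translation in the third. Finally we apply the results to the unified dual and to some special cases.

## 2. Notations and definitions

Let $K\subseteq\mathbb R^m$ and $Q\subseteq\mathbb R^p$ be closed convex pointed cones with nonempty interiors, and let $K^+,Q^+$ be their positive dual cones. Fix $k\in\operatorname{int}K$, $q\in Q$ and $e\in\operatorname{int}Q$. For a nonempty compact convex set $C\subseteq\mathbb R^n$,
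$$s(x|C)=\max_{z\in C}x^Tz,\qquad \partial s(x|C)=\{z\in C:x^Tz=s(x|C)\}.$$

We write $|\cdot|$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $\mathcal H^d$ for Hausdorff measure. An $\mathcal H^0$-null set is empty. A map is of class $C^{N,\alpha}$, $0<\alpha\le1$, if its derivatives of order $N$ are locally $\alpha$-Hölder.

The set $B_K=\{\lambda\in K^+:\lambda^Tk=1\}$ is compact and convex. We use the scalarizing function (see [20])
$$\xi(y)=\max_{\lambda\in B_K}\lambda^Ty=\min\{\sigma:\sigma k-y\in K\}.$$
It is sublinear and Lipschitz, with constant $\ell$ say. Moreover $\xi(y+\sigma k)=\xi(y)+\sigma$, and $\xi(y)<0$ exactly when $y\in-\operatorname{int}K$.

We recall four classical results.

**(F1)** (Frostman; [17, Theorem 8.8].) If $B\subseteq\mathbb R$ is a Borel set with $\mathcal H^\gamma(B)>0$, then $B$ carries a nonzero measure $\nu$ with $\nu(I)\le|I|^\gamma$ for all intervals $I$.

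**(F2)** (Morse [18]; see also Norton [19].) Let $u$ be a real $C^N$ function on an open subset of $\mathbb R^d$. Its critical set is a countable union of sets $A$ such that $u(x')-u(x)=o(|x'-x|^N)$ as $x'\to x$ within $A$, for each $x\in A$.

Consequently $u(F)$ is Lebesgue null whenever $F$ is a set of critical points of $\sigma$-finite $\mathcal H^N$ measure. Indeed, let $\mathcal H^N(F)<\infty$ and $\varepsilon>0$. Then $F\cap A$ is an increasing union of sets $F_j$ on which $|u(x)-u(x')|\le\varepsilon|x-x'|^N$ for $|x-x'|<1/j$. The outer measure of $u(F_j)$ is at most a constant times $\varepsilon\mathcal H^N(F)$.

**(F3)** (Whitney extension and regularized distance; [24, Chapter VI, Theorems 2 and 4].) Let $Z\subseteq\mathbb R^d$ be compact, $b>1$ and $N=\lceil b\rceil-1$. Let $u:Z\to\mathbb R$ satisfy $|u(z)-u(z')|\le c|z-z'|^b$. Then $u$ has a $C^{N,b-N}$ extension whose derivatives of orders $1,\dots,N$ vanish on $Z$, with
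$$|u(z)-u(z')|\le c_1|z-z'|^b\qquad(z\in\mathbb R^d,\ z'\in Z).$$
A multiple $\Delta_b$ of the $b$-th power of the regularized distance to $Z$ is of the same class. It satisfies $\Delta_b\ge\operatorname{dist}(\cdot,Z)^b$ and vanishes on $Z$ together with its derivatives up to order $N$.

**(F4)** (Assouad [3].) For $b>1$ there are $d$, $c$ and $\iota:\mathbb R^m\to\mathbb R^d$ with $c^{-1}|y-y'|\le|\iota(y)-\iota(y')|^b\le c|y-y'|$.

## 3. Optimality conditions

Let $X\subseteq\mathbb R^n$ be open, let $f:X\to\mathbb R^m$ and $g:X\to\mathbb R^p$ be continuously differentiable, and let $C,D\subseteq\mathbb R^n$ be nonempty, compact and convex. For a *level* $t\in\mathbb R$ consider

$$(\mathrm{NVP}_t)\qquad K\text{-Minimize }\ \Phi(x)=f(x)+s(x|C)k\quad\text{subject to}\quad te-g(x)-s(x|D)q\in Q.$$

The problem of [25] is $(\mathrm{NVP}_0)$ with $X=\mathbb R^n$. The constraint is equivalent to $G(x)\le t$, where
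$$G(x)=\max\{\mu^T(g(x)+s(x|D)q):\mu\in Q^+,\ \mu^Te=1\}.$$
We call the constraint *polyhedral* if $Q$ is a polyhedral cone and $D$ is a polytope. This puts no restriction on $g$, $K$ or $C$. Set
$$R(x;\lambda,\mu,z,w)=\nabla(\lambda^Tf)(x)+z(\lambda^Tk)+\nabla(\mu^Tg)(x)+w(\mu^Tq),$$
$$S_t(x;\mu,w)=\mu^T(g(x)-te)+x^Tw(\mu^Tq).$$

**Definition 3.1.** A feasible point $\bar x$ of $(\mathrm{NVP}_t)$ is called

(i) a *weak minimum* if $\Phi(\bar x)-\Phi(x)\notin\operatorname{int}K$ for all feasible $x$, and a *local weak minimum* if this holds for all feasible $x$ near $\bar x$;

(ii) *normal* if there are $\bar\lambda\in K^+\setminus\{0\}$, $\bar\mu\in Q^+$, $\bar z\in\partial s(\bar x|C)$ and $\bar w\in\partial s(\bar x|D)$ with
$$R(\bar x;\bar\lambda,\bar\mu,\bar z,\bar w)=0,\qquad S_t(\bar x;\bar\mu,\bar w)=0;\tag{3.1}$$

(iii) *normal in the limit* if there are $\bar\lambda\in K^+\setminus\{0\}$, $\bar z\in\partial s(\bar x|C)$, $\mu_j\in Q^+$ and $w_j\in D$ with $R(\bar x;\bar\lambda,\mu_j,\bar z,w_j)\to0$ and $S_t(\bar x;\mu_j,w_j)\to0$.

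The rule of [25] is (3.1) with only $(\bar\lambda,\bar\mu)\neq0$. In (iii) all derivatives are taken at $\bar x$ itself. Conditions of this kind were used for convex programs by Jeyakumar *et al.* [15].

Let $\mathcal U$ be the countable family of closed balls in $X$ with rational centre and radius. We say that $\bar x$ is a *weak minimum on $U\in\mathcal U$ at level $t$* if $\bar x\in\operatorname{int}U$, $G(\bar x)\le t$, and $\xi(\Phi(x)-\Phi(\bar x))\ge0$ for all $x\in U$ with $G(x)\le t$. Every local weak minimum is of this kind for some $U$. Given such an $\bar x$, define the gain and the violation at $x$ by
$$\Gamma(x)=-\xi(\Phi(x)-\Phi(\bar x)),\qquad h(x)=(G(x)-t)_+ .$$
Thus $\Gamma(x)>0$ implies $h(x)>0$ on $U$.

For $u\in X$, let $\Gamma^u,h^u$ be the functions on $\mathbb R^n$ obtained by replacing $f(x)$ and $g(x)$ with their linearizations at $u$, leaving the support functions and $\Phi(\bar x)$ unchanged. Then $\Gamma^u$ is concave and $h^u$ is convex. Both $\Gamma-\Gamma^u$ and $h-h^u$ are $o(|x-u|)$. The latter is $O(|x-u|^{1+\alpha})$ if $g\in C^{1,\alpha}$.

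**Lemma 3.2.** *For $\rho>0$ and $\varepsilon\geq0$,*
$$\begin{aligned}&\min_{|d|\le1}\big\{\rho h^u(u+d)-\Gamma^u(u+d)+\varepsilon|d|\big\}\\ &\quad=\max\big\{[\lambda^T(f(u)-\Phi(\bar x))+u^Tz]+S_t(u;\mu,w)-(|R(u;\lambda,\mu,z,w)|-\varepsilon)_+\big\},\end{aligned}\tag{3.2}$$
*where the maximum is over $\lambda\in B_K$, $z\in C$, $w\in D$ and $\mu\in Q^+$ with $\mu^Te\le\rho$. If the minimum is attained at $d=0$, then some maximizer satisfies*
$$|R|\le\varepsilon,\qquad S_t=\rho h(u),\qquad z\in\partial s(u|C),\qquad w\in\partial s(u|D).$$

*Proof.* The tuples $(\lambda,z,\mu,(\mu^Tq)w)$ form a compact convex set. The expression
$$[\lambda^T(f(u)-\Phi(\bar x))+u^Tz]+S_t+R^Td+\varepsilon|d|$$
is affine in the tuple and convex in $d$. Its maximum over the tuple is the function minimized in (3.2). Its minimum over $|d|\le1$ is the function maximized. Hence (3.2) follows from the minimax theorem [22].

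The three terms on the right of (3.2) are at most $-\Gamma(u)$, $\rho h(u)$ and $0$ respectively. If $d=0$ is a minimizer, all three bounds are attained. This gives the assertions, with $w\in\partial s(u|D)$ when $\mu^Tq>0$. When $\mu^Tq=0$ we may replace $w$ by any element of $\partial s(u|D)$. □

The next lemma uses the volume of the dominated region, known as the hypervolume indicator [28], to control all weak minima at once.

**Lemma 3.3.** *Let $U\in\mathcal U$. For almost every $t$ there is $c_0\in(0,\infty)$ such that every weak minimum on $U$ at level $t$ satisfies*
$$\Gamma(x)_+^{\,m}\le c_0\,h(x)\qquad\text{for all }x\in U.\tag{3.3}$$

*Proof.* Choose $y_U$ with $\Phi(U)\subseteq y_U-K$, and put
$$\Omega_t=\big(\Phi(\{x\in U:G(x)\le t\})+\operatorname{int}K\big)\cap(y_U-\operatorname{int}K).$$
These open sets increase with $t$. They lie in one bounded set because $K$ is closed and pointed. So $W(t)=\operatorname{vol}\Omega_t$ is bounded and nondecreasing, and has a finite derivative at almost every $t$. For such a $t$ there is $c'>0$ with $W(t+\tau)-W(t)\le c'\tau$ for all $\tau>0$.

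Let $\bar x$ be a weak minimum on $U$ at this level, and let $x\in U$ have $\Gamma(x)>0$. Consider
$$O=\big(\Phi(\bar x)-\Gamma(x)k+\operatorname{int}K\big)\cap\big(\Phi(\bar x)-\operatorname{int}K\big).$$
Its volume is $\kappa\Gamma(x)^m$, where $\kappa=\operatorname{vol}(\operatorname{int}K\cap(k-\operatorname{int}K))>0$.

Since $\Phi(\bar x)-\Gamma(x)k\in\Phi(x)+K$, we have $O\subseteq\Omega_{t+h(x)}$. On the other hand, a point of $O\cap\Omega_t$ would give a feasible $x'\in U$ with $\Phi(\bar x)-\Phi(x')\in\operatorname{int}K$. Hence $O\cap\Omega_t=\emptyset$, and
$$\kappa\Gamma(x)^m\le W(t+h(x))-W(t)\le c'h(x).\qquad\square$$

We now give a quantitative form of the Fritz John conditions.

**Theorem 3.4.** *Let $\bar x$ be a local weak minimum of $(\mathrm{NVP}_t)$. There are $r_0>0$ and $c\in(0,\infty]$ with the following property. For all $\varepsilon>0$ and $0<r\le r_0$ there exist $u$ with $|u-\bar x|\le r$, $\lambda\in B_K$, $\mu\in Q^+$, $z\in\partial s(u|C)$ and $w\in\partial s(u|D)$ such that*
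$$|R(u;\lambda,\mu,z,w)|\le\varepsilon,\qquad0\le S_t(u;\mu,w)\le\varepsilon r,\qquad\mu^Te\le c\,(\varepsilon r)^{1-m}.\tag{3.4}$$
*For all $t$ outside one Lebesgue null set, $c$ can be taken finite at every local weak minimum.*

*Proof.* Let $\bar x$ be a weak minimum on $U\in\mathcal U$, and let the closed ball of radius $r_0$ about $\bar x$ lie in $\operatorname{int}U$. Choose $\rho>0$ such that
$$\rho h(x)>\Gamma(x)\quad\text{whenever }x\in U\text{ and }\Gamma(x)\ge\varepsilon r.\tag{3.5}$$
This is always possible, since $h>0$ on the compact set in question. If $t$ avoids the countably many null sets of Lemma 3.3, then (3.3) shows that $\rho=2c_0(\varepsilon r)^{1-m}$ will do. Put $c=2c_0$ in that case and $c=\infty$ otherwise.

Let $u$ minimize $\rho h(x)-\Gamma(x)+\varepsilon|x-\bar x|$ over $U$. Comparison with $\bar x$ gives
$$\rho h(u)+\varepsilon|u-\bar x|\le\Gamma(u).$$
By (3.5), $\Gamma(u)<\varepsilon r$. Hence $|u-\bar x|<r$ and $\rho h(u)<\varepsilon r$.

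By the triangle inequality, $u$ is a local minimizer of $\rho h-\Gamma+\varepsilon|\cdot-u|$. The convex function $\rho h^u-\Gamma^u+\varepsilon|\cdot-u|$ differs from this one by $o(|x-u|)$, so $u$ minimizes it too. Lemma 3.2 gives (3.4). □

**Remark 3.5.** Take $\varepsilon=r=1/j$, divide $(\lambda,\mu)$ by its norm, which is at least $1/|k|$, and pass to a convergent subsequence. This gives (3.1) with $(\bar\lambda,\bar\mu)\ne0$ at every level, which is Theorem 3.4 of [25]. When $c=\infty$ the statement is an approximate condition of the type in [1, 13]; the new point is the bound. Exceptional levels cannot be avoided, as the problem of minimizing $x$ subject to $x^2\le t$ shows at $t=0$.

Next we seek multipliers at $\bar x$ itself. For a weak minimum on $U$, let
$$\pi(\tau)=\inf\{h(x):x\in U,\ \Gamma(x)\ge\tau\},\qquad\tau>0.$$

**Lemma 3.6.** *Let $\bar x$ be a weak minimum on $U$ at level $t$.*

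*(a) If $\bar x$ is not normal, then $\pi(\tau)=o(\tau)$ as $\tau\downarrow0$.*

*(b) If $g\in C^{1,\alpha}$ and $\bar x$ is not normal in the limit, then $\pi(\tau)=O(\tau^{1+\alpha})$.*

*(c) If the constraint is polyhedral and $\bar x$ is normal in the limit, then $\bar x$ is normal.*

*Proof.* We use Lemma 3.2 with $u=\bar x$ and $\varepsilon=0$.

(a) For each $\rho$ the minimum in (3.2) is negative, since otherwise $\bar x$ would be normal. So there is $d$ with $b:=\Gamma^{\bar x}(\bar x+d)>\rho h^{\bar x}(\bar x+d)$. Put $x_\tau=\bar x+(2\tau/b)d$. For small $\tau$, concavity and convexity give
$$\Gamma(x_\tau)\ge2\tau-o(\tau)\ge\tau,\qquad h(x_\tau)\le2\tau/\rho+o(\tau).$$
Hence $\limsup\pi(\tau)/\tau\le2/\rho$ for every $\rho$.

(b) Suppose that no $d$ with $|d|\le1$ satisfies
$$h^{\bar x}(\bar x+d)=0<\Gamma^{\bar x}(\bar x+d).\tag{3.6}$$
By compactness, the minimum in (3.2) then tends to $0$ as $\rho\to\infty$. The three terms on the right are $\bar x^Tz-s(\bar x|C)$, $S_t$ and $-|R|$. Each is nonpositive, so each tends to $0$ along the maximizers. Passing to a subsequence on which $(\lambda,z)$ converges shows that $\bar x$ is normal in the limit, a contradiction.

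Thus (3.6) has a solution $d$. Define $x_\tau$ as in (a). For small $\tau$ we have $\Gamma(x_\tau)\geq\tau$ and $h^{\bar x}(x_\tau)=0$, so $h(x_\tau)=O(\tau^{1+\alpha})$.

(c) Let $\mu^i$ be finitely many generators of $Q^+$, and let $w^j$ be the vertices of $D$. The cone $\{(\mu,(\mu^Tq)w):\mu\in Q^+,\ w\in D\}$ is generated by the pairs $(\mu^i,(q^T\mu^i)w^j)$, so its linear images are closed. Therefore (3.1) holds for some $\bar\mu\in Q^+$ and $\bar w\in D$. Feasibility and $S_t=0$ force $\bar w\in\partial s(\bar x|D)$ unless $\bar\mu^Tq=0$, in which case $\bar w$ can be replaced. □

The following covering lemma belongs to the theory of Sard's theorem for Hölder maps; compare Bates [5] and Bojarski *et al.* [7]. We include a proof.

**Lemma 3.7.** *Let $E\subseteq\mathbb R^m$ be compact, let $\beta>1$, and let $\psi:E\to\mathbb R$ satisfy $|\psi(y)-\psi(y')|\le L|y-y'|^\beta$. Let $0<\gamma\le1$ and $\gamma\beta\le m$. Then $\mathcal H^{m-\gamma\beta}(\psi^{-1}(t))=0$ for $\mathcal H^\gamma$-almost every $t$.*

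*Proof.* Let $\mathcal D_i$ be the family of closed dyadic cubes of side $2^{-i}$ that meet $E$, and let $V_i$ be their total volume. The sequence $V_i$ is nonincreasing, so it converges. For $P\in\mathcal D_i$ let $I_P$ be the smallest interval containing $\psi(E\cap P)$. Then $|I_P|\le c2^{-i\beta}$. Here and below $c$ is independent of $i$ and $j$.

Fix $j$. Call $P\in\mathcal D_i$ *full* if all its dyadic subcubes of side $2^{-i-j}$ meet $E$. The cubes that are not full have total volume at most $2^{mj}(V_i-V_{i+j})$. In a full cube, any two points of $E$ are joined by a chain in $E$ with at most $2^j$ steps, each of length at most $2\sqrt m\,2^{-i-j}$. For such a cube $|I_P|\le c2^{-j(\beta-1)}2^{-i\beta}$. Therefore
$$\sum_{P\in\mathcal D_i}2^{-i(m-\gamma\beta)}|I_P|^\gamma\le c\,2^{-j(\beta-1)\gamma}V_0+c\,2^{mj}(V_i-V_{i+j}).$$
Letting $i\to\infty$ and then $j\to\infty$ shows that the left side tends to $0$.

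Put $F_i(t)=2^{-i(m-\gamma\beta)}\#\{P\in\mathcal D_i:t\in I_P\}$. The cubes counted cover $\psi^{-1}(t)$. Hence $\mathcal H^{m-\gamma\beta}(\psi^{-1}(t))=0$ outside the Borel set $B=\{t:\liminf F_i(t)>0\}$. If $\mathcal H^\gamma(B)>0$, the measure $\nu$ of (F1) satisfies $\int F_i\,d\nu\to0$, which contradicts Fatou's lemma. □

Let $A_t$ be the set of values $\Phi(\bar x)$ at those local weak minima of $(\mathrm{NVP}_t)$ that are not normal. Let $A'_t$ be the corresponding set for those that are not normal in the limit.

**Theorem 3.8.**

*(a) $\mathcal H^{m-1}(A_t)=0$ for almost every $t$.*

*(b) Let $g\in C^{1,\alpha}$, $0<\gamma\le1$ and $\gamma(1+\alpha)\le m$. Then*
$$\mathcal H^{m-\gamma(1+\alpha)}(A'_t)=0\quad\text{for }\mathcal H^\gamma\text{-almost every }t.$$
*In particular, if $m\ge2$, then $\mathcal H^{m-1-\alpha}(A'_t)=0$ for almost every $t$.*

*(c) If the constraint is polyhedral, then (b) holds with $A_t$ in place of $A'_t$.*

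*Proof.* It suffices to consider weak minima on one ball $U\in\mathcal U$.

(a) This part is Clarke's argument [9] combined with Fubini's theorem. For $t\ge\min_UG$ put
$$v(y,t)=\min\{\xi(\Phi(x)-y):x\in U,\ G(x)\le t\}.$$
This function is Lipschitz in $y$ and nonincreasing in $t$, hence Borel. Also $v(y+\sigma k,t)=v(y,t)-\sigma$.

Let $H$ be a hyperplane complementary to $\mathbb Rk$. Let $T$ be the Borel set of pairs $(y,t)$, with $y\in H$, for which $j[v(y,t)-v(y,t+1/j)]\to\infty$ as $j\to\infty$. Monotone functions are differentiable almost everywhere. So, by Fubini's theorem, the section $T_t\subseteq H$ is $\mathcal H^{m-1}$-null for almost every $t$.

A weak minimum satisfies $v(\Phi(\bar x),t)=0$, so $\Phi(\bar x)=y+v(y,t)k$ for some $y\in H$. If $\bar x$ is not normal, Lemma 3.6(a) gives $y\in T_t$. Thus the values in question lie in a Lipschitz image of $T_t$.

(b) Put $\beta=1+\alpha$. For $i\in\mathbb N$, let $\mathcal A_i$ consist of the pairs $(\Phi(\bar x),t)$ such that $\bar x$ is a weak minimum on $U$ at level $t$ and $\pi(\tau)\le i\tau^\beta$ for $0<\tau\le1/i$. By Lemma 3.6(b), these sets cover all the pairs to be considered.

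Take $(y,t),(y',t')\in\mathcal A_i$ and $\tau$ with $\ell|y-y'|<\tau\le1/i$. Let $\Gamma,h,\pi$ refer to the first pair. If $x\in U$ and $\Gamma(x)\ge\tau$, then
$$\xi(\Phi(x)-y')\le-\tau+\ell|y-y'|<0.$$
Since $y'$ is the value of a weak minimum on $U$ at level $t'$, it follows that $G(x)>t'$. Hence $t'-t\le\pi(\tau)\le i\tau^\beta$. By symmetry, and on letting $\tau\downarrow\ell|y-y'|$,
$$|t-t'|\le i\,\ell^\beta|y-y'|^\beta .$$

Split $\mathcal A_i$ into finitely many parts, in each of which $y$ ranges over a set of diameter less than $1/(i\ell)$. Each part is the graph of a function $t=\psi(y)$ satisfying the last inequality. Extend $\psi$ to the closure of its domain and apply Lemma 3.7. Taking countable unions proves (b).

(c) This follows from Lemma 3.6(c). □

**Corollary 3.9.** *Let $m\le2$ and $g\in C^{1,1}$. For almost every $t$, every local weak minimum of $(\mathrm{NVP}_t)$ is normal in the limit. It is normal if the constraint is polyhedral.*

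*Proof.* Take $\alpha=1$ and $\gamma=m/2$ in Theorem 3.8. □

To reach every weak minimum when $m\ge3$, we also translate $C$. Let $(\mathrm{NVP}_{t,a})$ be the problem with $C+a$ in place of $C$. Its objective is $\Phi(x)+(a^Tx)k$. Let $X_a$ be the set of points that are local weak minima of $(\mathrm{NVP}_{t,a})$ for at least one $t$.

**Lemma 3.10.** *For almost every $a\in\mathbb R^n$, the set $X_a$ has $\sigma$-finite $\mathcal H^{2m}$ measure.*

*Proof.* Fix $U\in\mathcal U$ and restrict $a$ to a bounded set. Let $\Sigma$ consist of the pairs $(x,a)$ for which $x$ is a weak minimum on $U$ of the translated problem at some level. We sort these pairs by $x-a$, as in Minty's parametrization of a monotone graph.

Let $0<r\le1$. Cover the vectors $x-a$ by $O(r^{-n})$ balls of radius $r$, with centres in a fixed bounded set. For each centre $u$, cover the vectors
$$\eta_u(x)=\Phi(x)+\tfrac12|x-u|^2k,\qquad x\in U,$$
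by $O(r^{-2m})$ sets of diameter $r^2$. This divides $\Sigma$ into $O(r^{-n-2m})$ classes.

Let $(x,a)$ and $(x',a')$ lie in one class, with levels $t\le t'$. Then $x$ is feasible at level $t'$, so
$$\xi(\Phi(x)-\Phi(x'))+a'^T(x-x')\ge0.$$
Consequently
$$\begin{aligned}\ell r^2\ge\xi(\eta_u(x)-\eta_u(x'))&=\xi(\Phi(x)-\Phi(x'))+\tfrac12|x-x'|^2+(x'-u)^T(x-x')\\&\ge\tfrac12|x-x'|^2+(x'-a'-u)^T(x-x')\\&\ge\tfrac12|x-x'|^2-r|x-x'|.\end{aligned}$$
Hence $|x-x'|=O(r)$, and so $|a-a'|=O(r)$. Each class therefore lies in a product of two balls of radius $O(r)$.

Let $n_r(a)$ count the products whose second factor contains $a$. Then $\int r^{2m}n_r(a)\,da=O(1)$. By Fatou's lemma along $r=1/j$, we have $\liminf r^{2m}n_r(a)<\infty$ for almost every $a$. For these $a$ the set $\{x:(x,a)\in\Sigma\}$ has finite $\mathcal H^{2m}$ measure. A countable union completes the proof. □

**Theorem 3.11.** *Let the constraint be polyhedral and let $g\in C^{2m}$. For almost every $a\in\mathbb R^n$ and then almost every $t$, every local weak minimum of $(\mathrm{NVP}_{t,a})$ is normal. Moreover, all its Fritz John multipliers have $\bar\lambda\ne0$.*

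*Proof.* Fix $a$ as in Lemma 3.10. The function $G$ is the maximum of finitely many $C^{2m}$ functions $G_i(x)=\mu^Tg(x)+(\mu^Tq)x^Tw$. Here $\mu$ runs over the vertices of $\{\mu\in Q^+:\mu^Te=1\}$ and $w$ over the vertices of $D$.

Fritz John multipliers exist by Remark 3.5. Suppose that a local weak minimum $\bar x$ at level $t$ has one with $\bar\lambda=0$. Normalize $\bar\mu^Te=1$, and write $\bar\mu$ and $\bar w$ as convex combinations of vertices. Then (3.1) gives convex weights $\theta_i$ with
$$\sum\theta_i\nabla G_i(\bar x)=0,\qquad\sum\theta_iG_i(\bar x)=t.$$
Feasibility implies $G_i(\bar x)=t$ whenever $\theta_i>0$. By Carathéodory's theorem there is a set $I$ of such indices whose gradients at $\bar x$ are affinely independent and have $0$ in their convex hull.

Let $M_I$ be the set of points at which the $G_i$, $i\in I$, are equal and have affinely independent gradients. It is a $C^{2m}$ submanifold. The common value of these functions on $M_I$ has a critical point at $\bar x$, with critical value $t$.

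Thus $t$ is a value taken by one of finitely many fixed functions at a critical point lying in $X_a$. Cover each $M_I$ by countably many bi-Lipschitz $C^{2m}$ charts. By Lemma 3.10 and (F2), these values form a null set. □

We now show that the exponents are sharp. The examples are ordered versions of the constructions of Whitney [26] and Kaufman [16]. The order is needed to make the critical points optimal.

Let $m\ge2$ and let $K$ be any cone as in Section 2. Put $\varphi(y)=y_m+2\max_{i<m}|y_i|$. Since $K$ is closed and pointed, we may choose linear coordinates in which $\varphi<0$ on $-K\setminus\{0\}$.

**Lemma 3.12.** *Let $1<\beta<m$. There are a compact set $E\subseteq\mathbb R^m$, a function $\psi:E\to[0,1]$ with $|\psi(y)-\psi(y')|\le c|y-y'|^\beta$, and $c_2>0$ with the following property. For each $t\in[0,1)$ there is a set $E_t\subseteq\psi^{-1}(t)$ of Hausdorff dimension at least $m-\beta$ such that*
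$$\bar y\in E_t,\quad y'\in E,\quad\psi(y')\le t,\quad|y-y'|\le c_2(t-\psi(y'))^{1/\beta}\ \Longrightarrow\ \varphi(y-\bar y)\ge0.\tag{3.7}$$

*Proof.* For $j\geq1$ let $M_j=2^{j+j_0}$ and $J_j=2^{\lceil\beta(j+j_0+2)\rceil}$, where $j_0$ is so large that $M_j\le J_j\le M_j^m$ for all $j$. Put
$$l_j=\prod_{i\le j}(2M_i)^{-1},\qquad\sigma_j=\prod_{i\le j}J_i^{-1}.$$
Since $J_i\ge(2M_{i+1})^\beta$, we have $\sigma_{j-1}\le(l_j/l_1)^\beta$.

List $\{0,\dots,M_j-1\}^m$ in order of decreasing last coordinate. Cut the list into $J_j$ consecutive blocks of equal size, and let $b_j(\cdot)\in\{0,\dots,J_j-1\}$ be the block number. The block size divides $M_j^{m-1}$, so the last coordinate is constant on each block.

For a sequence $\omega$ with $\omega_j\in\{0,\dots,M_j-1\}^m$, put
$$y(\omega)=\sum_j2l_j\omega_j,\qquad\psi(y(\omega))=\sum_j\sigma_jb_j(\omega_j),$$
and let $E$ be the set of all $y(\omega)$. The terms after the $j$-th contribute between $0$ and $l_j$ to each coordinate of $y(\omega)$, and between $0$ and $\sigma_j$ to $\psi$. So if $\omega$ and $\omega'$ first differ at place $j$, then
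$$|y(\omega)-y(\omega')|\ge l_j,\qquad|\psi(y(\omega))-\psi(y(\omega'))|\le(l_j/l_1)^\beta.\tag{3.8}$$
This shows that $\psi$ is well defined and satisfies the Hölder estimate.

Write $t=\sum\sigma_jt_j$ with digits $t_j\in\{0,\dots,J_j-1\}$, where $t_j<J_j-1$ infinitely often. Put
$$E_t=\{y(\omega):b_j(\omega_j)=t_j\text{ for all }j\},$$
and give $E_t$ the uniform product measure. By (3.8), a set with diameter in $[l_{j+1},l_j)$ has mass at most
$$\prod_{i\le j}J_iM_i^{-m}=2^{-(m-\beta)j^2/2+O(j)},$$
while $l_{j+1}=2^{-j^2/2+O(j)}$. The mass distribution principle gives $\dim E_t\ge m-\beta$.

It remains to prove (3.7), with $c_2=l_1/3$. If $y'=\bar y$, then $y=\bar y$. Otherwise let $\bar y=y(\omega)$ and $y'=y(\omega')$ first differ at place $j$. Since $\psi(y')\le t$, our choice of digits gives $b_j(\omega'_j)\le b_j(\omega_j)$. So the last coordinate of $\omega'_j$ is at least that of $\omega_j$.

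If it is larger, then $y'_m-\bar y_m\ge l_j$. If it is equal, then $y'_m-\bar y_m\ge-l_j$, and some other coordinate differs by at least $l_j$. In both cases $\varphi(y'-\bar y)\ge l_j$. By (3.8), $|y-y'|\le l_j/3$. Since $\varphi$ is $3$-Lipschitz, $\varphi(y-\bar y)\ge0$. □

**Example 3.13.** Let $1<\beta<m$. Extend $\psi$ by (F3) with $Z=E$ and $b=\beta$. Take $X=\mathbb R^m$, $C=D=\{0\}$, $Q=\mathbb R_+$, $e=1$ and
$$f(y)=y,\qquad g(y)=\psi(y)+(c_1+c_2^{-\beta})\Delta_\beta(y).$$
Let $t\in[0,1)$. If $g(y)\le t$ and $y'$ is a point of $E$ nearest to $y$, then $\psi(y')+c_2^{-\beta}|y-y'|^\beta\le t$. By (3.7), every $\bar y\in E_t$ is a weak minimum of $(\mathrm{NVP}_t)$.

Near such a point $|\nabla g(u)|=O(|u-\bar y|^{\beta-1})$, and $R=\lambda+\mu\nabla g$. So $\bar y$ is not even normal in the limit. For every $t\in[0,1)$ we obtain the following.

(i) For $\varepsilon\le1/(2|k|)$, the first condition in (3.4) forces $\mu\ge c'r^{1-\beta}$ with $c'>0$. Since $\beta$ may be close to $m$, the power of $r$ in Theorem 3.4 cannot be improved.

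(ii) If $1+\alpha<m$, take $\beta=1+\alpha$. Then $g\in C^{1,\alpha}$ and $\dim A'_t\ge m-1-\alpha$. So the exponents $m-1-\alpha$ and $m-1$ in Theorem 3.8 cannot be lowered. In particular, Corollary 3.9 fails for $m=2$ if $C^{1,1}$ is replaced by $C^{1,\alpha}$ with $\alpha<1$.

(iii) Take $m-1<\beta<m$, so that $g\in C^{m-1}$. For small $a$ we still have $\varphi<0$ on $(I+ka^T)^{-1}(-K\setminus\{0\})$. The points of $E_t$ are therefore weak minima of $(\mathrm{NVP}_{t,a})$, and they are not normal. So $C^{2m}$ cannot be replaced by $C^{m-1}$ in Theorem 3.11.

**Example 3.14.** Additional variables allow smoother data. Let $1<\beta<m$ and let $N\ge2$ be an integer. Take $\iota$ from (F4) with $b=N+1$, and put $Z=\iota(E)$. The map $\iota(y)\mapsto(y,\psi(y))$ satisfies the hypothesis of (F3) componentwise. Let $(Y,V)$ be its extension, with constant $c_1$. For large $B$ put
$$f(y,\zeta)=y,\qquad T(\zeta)=V(\zeta)+(c_1+B)\Delta_{N+1}(\zeta),\qquad C=D=\{0\}.$$

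Suppose that $t\in[0,1)$ and
$$T(\zeta)+B|y-Y(\zeta)|^\beta\le t.\tag{3.9}$$
Let $\iota(y')$ be a point of $Z$ nearest to $\zeta$, and put $\sigma=t-\psi(y')$. Then
$$B|\zeta-\iota(y')|^{N+1}+B|y-Y(\zeta)|^\beta\le\sigma\le1.$$
Hence $|y-y'|\le(\sigma/B)^{1/\beta}+c_1\sigma/B\le c_2\sigma^{1/\beta}$, provided $B$ is large enough. By (3.7), $\varphi(y-\bar y)\ge0$ for all $\bar y\in E_t$. We use this in two ways.

(i) Let $m\ge3$ and $\beta=2$. Take $Q=\mathbb R_+$, $e=1$, and let $g$ be the left side of (3.9). Then $g\in C^N$. The points $(\bar y,\iota(\bar y))$ with $\bar y\in E_t$ are weak minima at which $\nabla g=0$. Thus $\dim A'_t\ge m-2$ for every $t\in[0,1)$. So for $m\ge3$ no finite order of smoothness, fixed independently of $n$, improves the exponent $m-2$ or makes the translation in Theorem 3.11 unnecessary.

(ii) Let $m\geq2$ and $1<\beta<2$. Take the power cone
$$Q=\{(v,\sigma,\tau)\in\mathbb R^m\times\mathbb R_+^2:2B|v|^\beta\le\sigma\tau^{\beta-1}\},$$
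with $e=(0,1,1)$ and the $C^N$ map $g(y,\zeta)=(Y(\zeta)-y,\ T(\zeta),\ -1)$. For $t\in[0,1)$ feasibility implies (3.9). The points $(\bar y,\iota(\bar y))$ with $\bar y\in E_t$ are feasible, so they are weak minima.

Let $\mu=(\mu_1,\mu_2,\mu_3)\in Q^+$ satisfy $S_t=0$ at one of them. Then $\mu_3=0$. Hence $\mu_1^Tv+2B\mu_2|v|^\beta\ge0$ for all $v$, which gives $\mu_1=0$. It follows that $\nabla(\mu^Tg)=0$, so the point is not normal. Thus $\dim A_t\ge m-\beta$. Polyhedrality therefore cannot be dropped from Theorem 3.8(c) or from the last assertion of Corollary 3.9.

## 4. Unified duality

For $\delta\in\{0,1\}$, the unified dual of Suneja and Louhan [25], applied to $(\mathrm{NVP}_t)$, is

$$(\mathrm{UD}_t)\qquad K\text{-Maximize }\ f(u)+(u^Tz)k+\delta S_t(u;\mu,w)k$$
subject to
$$R(u;\lambda,\mu,z,w)=0,\qquad(1-\delta)S_t(u;\mu,w)\ge0,\qquad\delta\lambda^Tk=\delta,$$
where $u\in X$, $z\in C$, $w\in D$, $\lambda\in K^+\setminus\{0\}$ and $\mu\in Q^+$.

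It is of Mond–Weir type for $\delta=0$ and of Wolfe type for $\delta=1$. Strong duality in [25, Theorem 4.7] assumes $Q$-convexity of $g$ and a Slater type condition, in addition to weak duality. In the situations below the first two assumptions are not needed.

**Theorem 4.1 (Strong Duality).** *For almost every $t$ the following holds. Let $\bar x$ be a weak minimum of $(\mathrm{NVP}_t)$ whose value lies outside the $\mathcal H^{m-1}$-null set $A_t$. Then $(\mathrm{UD}_t)$ has a feasible point $(\bar x,\bar z,\bar w,\bar\lambda,\bar\mu)$ with value $\Phi(\bar x)$. If weak duality holds, so that no dual feasible value lies in $\Phi(\bar x)+\operatorname{int}K$, this point is a weak maximum of $(\mathrm{UD}_t)$.*

*If the constraint is polyhedral, the conclusion holds for almost every $t$ and every weak minimum in each of the following cases:*

*(a) $m\le2$ and $g\in C^{1,1}$;*

*(b) $g\in C^{2m}$ and $C$ is replaced by $C+a$, for almost every $a$.*

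*Proof.* By Theorem 3.8, Corollary 3.9 or Theorem 3.11, $\bar x$ is normal. Divide the multipliers in (3.1) by $\bar\lambda^Tk>0$. The resulting point is dual feasible. Its value is $\Phi(\bar x)$ because $S_t=0$ and $\bar x^T\bar z=s(\bar x|C)$. Weak duality then says precisely that it is a weak maximum. □

## 5. Special cases

1. Let $m=1$. The bound in (3.4) is then constant, and letting $\varepsilon,r\to0$ gives Clarke's conclusion [9] for $(\mathrm{NVP}_t)$. Theorem 3.8 gives more. For a polyhedral constraint with $g\in C^{1,\alpha}$, the levels having a local minimum that is not normal form an $\mathcal H^{1/(1+\alpha)}$-null set. This applies to Schechter's problem [21], where $Q=\mathbb R^p_+$ and $D=\{0\}$.

2. Let $K=\mathbb R^m_+$, $Q=\mathbb R^p_+$ and $C=D=\{0\}$. Theorem 3.11 then gives the Mangasarian–Fromovitz qualification at all local weak minima, generically, with a $C^1$ objective and $C^{2m}$ constraints in any number of variables. For $m=1$, Spingarn and Rockafellar [23] reach stronger conclusions, including linear independence of the active gradients, from constraints of class $C^n$.

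3. Let $Q$ be polyhedral, and let $s(x|D)=(x^TBx)^{1/2}$ with $B$ positive semidefinite, or $s(x|D)=\|Bx\|_{p_2}$ with $1<p_2<\infty$. On the open set where $Bx\ne0$ this term can be absorbed into $g$. It is of class $C^{1,1}$ there in the first case, and of class $C^{1,\min\{1,p_2-1\}}$ in the second. So for $g\in C^{1,1}$, Theorem 3.8(c) applies to the weak minima with $B\bar x\ne0$, with $\alpha=1$ and $\alpha=\min\{1,p_2-1\}$ respectively.

## 6. Conclusions

At almost every constraint level, the Fritz John conditions of [25] can be strengthened to approximate, limiting or exact conditions with a nonzero objective multiplier, with no convexity and no constraint qualification. The growth of the multipliers and the size of the exceptional set of values are governed by the sharp exponents $m-1$ and $m-1-\alpha$. For polyhedral $C^{1,1}$ constraints, generic normality of scalar problems [9, 10] extends to all weak minima for two objectives, and fails for three. A generic translation of $C$ restores it for polyhedral $C^{2m}$ constraints. For $m\geq3$ we have not determined the least integer order of smoothness that suffices in this last statement; it lies between $m$ and $2m$.
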